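# A Short Convergence Proof for Adaptive Thresholding of Randomly Sampled Multi-Band Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*— Random sampling turns the aliasing of a multi-band signal into a noise floor that can be removed by thresholding. Zandieh, Zareian, Azghani and Marvasti stated that, with confidence parameter $\alpha$, their iterative thresholding method converges linearly once the sampling rate exceeds $1+\alpha^2$ times the Landau rate. In this paper, we obtain their rate condition and their decay factor by studying one frequency at a time. Under their Gaussian idealization, the argument takes a few lines. For actual Poisson samples, it needs one exponential moment and one scalar inequality. The original statement is false if the whole frequency axis is searched, so we use a finite search band and a prescribed accuracy. We also make explicit the independence of samples and residual on which the original derivation relies. Geometric decay with reused samples is proved only for finite frames, at a larger rate.

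*Index Terms*— Random sampling, multi-band signals, Landau rate, hard thresholding.

## I. Introduction

A signal that occupies a small part of a wide band can be sampled far below its Nyquist rate. Landau [1] proved that stable recovery requires a rate of at least $2B$, the measure of the spectral support. When the support is unknown, blind multi-band sampling [2] and compressed sensing [3] allow recovery at a multiple of this rate.

The Iterative Method with Adaptive Thresholding (IMAT) [4] works directly on random samples. Zandieh et al. [5] set its threshold to $\alpha$ times the measured noise level. Their main result [5, Theorem 4] asserts that any deterministic signal is recovered with arbitrarily large probability if the sampling rate satisfies $\lambda>\rho\,2B$, where $\rho$ depends on the required accuracy. Their derivation gives $\rho=1+\alpha^2$, with the error energy multiplied in each iteration by at most

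$$q=(1+\alpha^2)\frac{2B}{\lambda}. \tag{1}$$

That derivation models the sampling noise as a Gaussian process, shows that this process is ergodic, argues that the iterates never leave the true support, and splits the residual with noise-dependent filters. Later analyses of IMAT [6], [7] show that the error decreases provided that no false component passes the threshold.

Several ideas used here come from earlier work. Thresholds proportional to the residual norm appear in StOMP [8], and Le and Novikov [9] analyze such a rule under a coherence condition. Spending an independent batch of samples on each iteration is the device behind Gross's golfing scheme [10]. The closest rigorous result we know is by Nakos, Song and Wang [11], who reduce a Fourier residual with independent batches, using a different algorithm on finite frames. The bound $1+\alpha^2$ on the risk of hard thresholding in real Gaussian noise of unit variance goes back to Donoho and Johnstone [12].

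In this paper, we observe that (1) is such a scalar risk bound integrated over the support, and we prove a bound of this kind for the true sampling noise. The main proof uses no result of [5]. Its only outside ingredient is Campbell's formula for Poisson sums.

The statement in [5] has to be made precise before it can be proved. We do so in three ways.

1. *The search band has finite measure $2W$.* On the whole frequency axis, the method fails almost surely (Proposition 3). Our $\alpha^2$ grows logarithmically with $W/B$.
2. *Recovery is to a prescribed accuracy.* On finite frames, exact recovery at a constant oversampling ratio is impossible for any method (Proposition 4).
3. *The samples used in an iteration are independent of the current residual.* This is assumed tacitly in [5, eq. (19)], where a noise formula for deterministic signals is applied to the residual. We enforce it with independent batches, so $K$ iterations use a total rate $K\lambda$.

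The third convention is not needed for recovery to a prescribed accuracy (Corollary 1 with $K=1$). We use it for the geometric decay. When one set of samples is reused, we prove geometric decay only on finite frames, with a polylogarithmic $\rho$ (Proposition 2). We do not prove it on the real line.

Section II describes the sampling noise, and Section III proves the main theorem. Section IV deals with a single stream of samples. Section V gives the two negative results, and Section VI concludes.

## II. Theory of the Sampling Noise

Capital letters denote Fourier transforms, $\|\cdot\|$ is the $L^2$ norm, and $|S|$ is the measure of a set $S$. The search band $\Omega$ is known, with $|\Omega|=2W<\infty$. The signal $x\in L^2(\mathbb R)$ has its spectrum in an unknown measurable set $S\subseteq\Omega$, with $|S|=2B>0$.

The sampling instants $t_i$ form a Poisson process of rate $\lambda$, which is the limit of the independent uniform sampling used in [5]. For $g\in L^2$, consider the centered sum

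$$I(g)=\sum_i g(t_i)-\lambda\int g(t)\,dt .$$

Campbell's formula [13] gives $\mathbb E I(g)=0$ and

$$\mathbb E\,e^{I(g)}\le e^{\lambda\|g\|^2}\qquad\text{for real } g \text{ with } |g|\le1. \tag{2}$$

The Appendix recalls this formula and the sense in which the sums converge.

For a signal $y$ with spectrum in $\Omega$, the sampled spectrum and the threshold, both divided by $\lambda$, are

$$G(f)=\frac1\lambda\sum_i y(t_i)e^{-j2\pi ft_i},\qquad \theta=\frac\alpha\lambda\Big(\sum_i|y(t_i)|^2\Big)^{1/2}. \tag{3}$$

This is the threshold of [5, eq. (13)], since the mean square of an exponential sum over the frequency axis is the sum of the squared moduli of its coefficients. With $w=y/\lambda$, we have

$$G(f)=Y(f)+Z(f),\qquad Z(f)=I\big(w(t)e^{-j2\pi ft}\big).$$

One quantity measures the fluctuations of both the spectrum and the threshold.

*Lemma 1:* Let $\alpha\ge72$. Let $y$ be deterministic, with $|\{Y\ne0\}|\le\lambda/\alpha^2$ and $\|y\|^2=\lambda$. Then $\mathbb E\theta\le\alpha$, and at each frequency the variable $M=|Z(f)|+|\theta-\alpha|$ satisfies

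$$21\,\mathbb E\big[M^2\mathbf 1_{M>\alpha/4}\big]\le p:=168\,e^{\alpha/4-\alpha^2/576}. \tag{4}$$

*Proof:* We have $\lambda\|w\|^2=1$. The Cauchy–Schwarz inequality gives $|y(t)|\le\int|Y|\le\lambda/\alpha$, so $|w|\le1/\alpha$. Since $\theta^2=\alpha^2(1+I(|w|^2))$, we obtain $\mathbb E\theta\le\alpha$ and $|\theta-\alpha|\le|I(\alpha|w|^2)|$. Hence

$$M\le|\mathrm{Re}\,Z|+|\mathrm{Im}\,Z|+|I(\alpha|w|^2)|.$$

The right side is the maximum, over eight choices of signs, of variables $I(g)$ with $g$ real and $|g|\le3|w|$. By (2), $\mathbb Ee^{uM}\le8e^{9u^2}$ for $0\le u\le\alpha/3$. Take $u=\alpha/72\ge1$. Since $M^2\le e^M$,

$$\mathbb E\big[M^2\mathbf 1_{M>\alpha/4}\big]\le\mathbb E\,e^{M+(u-1)(M-\alpha/4)}\le8e^{9u^2-(u-1)\alpha/4}=\frac{p}{21}.$$

∎

## III. The Recovery Method and Its Convergence

Start from $x^0=0$, and let $y^k=x-x^k$ be the residual. The iteration of [5, eq. (12)] is

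$$X^{k+1}(f)=X^k(f)+G(f)\,\mathbf 1_{|G(f)|>\theta},\qquad f\in\Omega, \tag{5}$$

where $G$ and $\theta$ are computed from the samples of $y=y^k$. At a fixed frequency, the new residual is therefore

$$R=\begin{cases}-Z & \text{if } |Y+Z|>\theta\quad\text{(passed)},\\ \ \ Y & \text{if } |Y+Z|\le\theta\quad\text{(rejected)}.\end{cases} \tag{6}$$

In both cases, $|R|\le\theta+|Z|$.

We first derive (1) from the premises used in [5]. This shows the idea, but nothing later depends on it.

*Proposition 1:* Let $\alpha\ge2$ and $\sigma^2=\|y^k\|^2/\lambda$. Suppose that, given the earlier iterations, each $Z(f)$ is a centered Gaussian variable of variance $\sigma^2$. Suppose also that $\theta=\alpha\sigma$ and that no update is made outside $S$. Then $\mathbb E\|y^k\|^2\le q^k\|x\|^2$ for all $k$.

*Proof:* Condition on the earlier iterations. If $|Y|\le\theta$, then $|R|^2\le|Z|^2+\theta^2$. If $|Y|>\theta$, at most one of $Y+Z$ and $Y-Z$ is rejected, so the symmetry of $Z$ gives

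$$\mathbb E|R|^2\le\tfrac12\mathbb E|Z|^2+\tfrac12\mathbb E(\theta+|Z|)^2\le(1+\alpha+\alpha^2/2)\,\sigma^2 .$$

In both cases, $\mathbb E|R|^2\le(1+\alpha^2)\sigma^2$. Integrate over $S$ and iterate. ∎

For actual samples, the noise need not be symmetric, the threshold is random, and false components do pass. The next lemma handles all three effects.

*Lemma 2:* Let $\alpha\ge72$, and let $y$ be deterministic with $|\{Y\ne0\}|\le\lambda/\alpha^2$. For almost every $f\in\Omega$,

$$\mathbb E|R(f)|^2\le\big(\alpha^2\,\mathbf 1_{Y(f)\ne0}+p\big)\frac{\|y\|^2}{\lambda}, \tag{7}$$

and $\mathbb P\{R(f)\ne0\}\le p$ if $Y(f)=0$.

*Proof:* The case $y=0$ is trivial, so we rescale to $\|y\|^2=\lambda$.

If $Y(f)=0$, then $|R|\le M$. Moreover, $R\ne0$ requires $|Z|>\theta$, which forces $M>\alpha$. Both claims follow from (4).

Now let $a=|Y(f)|>0$, and define

$$U=\theta-\alpha-\frac{\mathrm{Re}(Z\overline Y)}{a},\qquad \gamma=\begin{cases}a+\alpha&\text{if }\alpha<a\le2\alpha,\\0&\text{otherwise.}\end{cases}$$

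Then $|U|\le M$ and $\mathbb EU\le0$, while $\gamma\in[0,3\alpha]$ is deterministic. Rejection implies $\mathrm{Re}(G\overline Y)/a\le\theta$, that is, $a\le\alpha+U$. We claim that

$$|R|^2\le\alpha^2+\gamma U+21M^2\,\mathbf 1_{M>\alpha/4}. \tag{8}$$

- If $M\le\alpha/4$ and $f$ is passed, then $|R|^2\le\alpha^2/16$ and $\alpha^2+\gamma U\ge\alpha^2/4$.
- If $M\le\alpha/4$ and $f$ is rejected, then $a\le2\alpha$, so $a^2-\alpha^2\le\gamma(a-\alpha)\le\gamma U$.
- If $M>\alpha/4$, then $|R|\le\alpha+M$ whether or not $f$ is passed. Thus $|R|^2-\alpha^2-\gamma U\le5\alpha M+M^2\le21M^2$.

Taking expectations in (8) and using (4) gives (7). ∎

We can now prove [5, Theorem 4] in the form described in Section I.

*Theorem 1:* There is an absolute constant $C$ with the following property. Let $K\ge1$ be an integer, let $0<\delta<1$, and choose

$$\alpha^2\ge C\ln\frac{2KW}{\delta B}. \tag{9}$$

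Run (5) with an independent Poisson batch in each iteration, of rate

$$\lambda>(1+\alpha^2)\,2B. \tag{10}$$

Then for every signal $x$ as in Section II, there is an event $A$ with $\mathbb P(A)\ge1-\delta$ such that

$$\mathbb E\big[\|x-x^k\|^2\,\mathbf 1_A\big]\le q^k\|x\|^2,\qquad 0\le k\le K, \tag{11}$$

where $q<1$ is given by (1).

*Proof:* For large $\alpha$, we have $\alpha^2p\le e^{-\alpha^2/600}$. The logarithm in (9) is at least $\ln 2$, so a suitable $C$ ensures that

$$\alpha\ge72,\qquad 2WKp\le\delta B/\alpha^2. \tag{12}$$

Let $S_k$ be the union of $S$ and the sets $\{Y^l\ne0\}$ for $l\le k$. Define the decreasing events

$$A_k=\{|S_k|\le2B+B/\alpha^2\},$$

and write $\mathbb E_k$ for expectation given the first $k$ batches. On $A_k$, we have $\alpha^2|S_k|\le2B\alpha^2+B<\lambda$, so Lemma 2 applies to $y^k$. Integrating its two bounds over $\Omega$ and using $2Wp\le B$, we find that on $A_k$,

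$$\mathbb E_k\|y^{k+1}\|^2\le\frac{\alpha^2|S_k|+2Wp}{\lambda}\|y^k\|^2\le q\|y^k\|^2, \tag{13}$$

$$\mathbb E_k|S_{k+1}\setminus S_k|\le2Wp. \tag{14}$$

By (13) and induction, $\mathbb E[\|y^k\|^2\mathbf 1_{A_k}]\le q^k\|x\|^2$. This gives (11) with $A=A_K$.

If $A_K$ fails, then $\sum_{k<K}\mathbf 1_{A_k}|S_{k+1}\setminus S_k|$ exceeds $B/\alpha^2$. By (14), this sum has mean at most $2WKp$. Markov's inequality and (12) give $\mathbb P(A)\ge1-\delta$. ∎

We have not optimized $C$, and Theorem 1 says nothing about the empirical choice $\alpha=2.5$ in [5]. Proposition 1 covers that choice in the idealized model.

## IV. Implementation

This section considers a receiver that has only one set of samples.

### A. A Single Sampling Stream

Give each instant of a Poisson process of rate $\Lambda$ an independent uniform label in $\{1,\dots,K\}$. The $K$ classes are independent Poisson processes of rate $\lambda=\Lambda/K$ [13], and they serve as the batches.

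*Corollary 1:* Let $0<\varepsilon<1$, and let $\alpha$ satisfy (9). If

$$\Lambda>\rho\,2B,\qquad \rho=K(1+\alpha^2)(\varepsilon\delta)^{-1/K},$$

then $\|x-x^K\|^2\le\varepsilon\|x\|^2$ with probability at least $1-2\delta$.

*Proof:* Here $q^K<\varepsilon\delta$. Apply Markov's inequality to (11). ∎

For $K=1$ there is no splitting, and the original method reaches the required accuracy in its first step. The choice $K=\lceil\ln(1/(\varepsilon\delta))\rceil$ gives $\rho\le eK(1+\alpha^2)$, which is much smaller at high accuracy.

### B. Reusing One Mask on a Finite Frame

Consider a frame of length $n\ge2$ with $m\le n$ independent uniform sampling instants, so that $\lambda=m/n$. Let $\Phi_{i,f}=m^{-1/2}e^{j2\pi ft_i}$, where $f$ runs over the DFT frequencies. Then (3) becomes $G=\Phi^*\Phi Y$ and $\theta=\alpha\|\Phi Y\|/\sqrt m$, with Euclidean norms.

The next result, unlike Theorem 1, rests on a deep theorem, the restricted isometry property [14, Theorem 12.31]. For an absolute constant $C_1\ge1$ and $0<\kappa<1$, suppose that $m\ge C_1\kappa^{-2}r\ln^4n$. Then, with probability at least $1-n^{-\ln^3n}$, every principal submatrix of $\Phi^*\Phi-\mathrm{Id}$ of size at most $r$ has norm at most $\kappa$. We use this property in the manner of [15].

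*Proposition 2:* Let $s,K\ge1$, $\alpha^2\ge64C_1K\ln^4n$ and $m\ge16\alpha^2s$. Run (5) with the same samples in every iteration. With probability at least $1-n^{-\ln^3n}$, every $x$ with at most $s$ nonzero DFT coefficients satisfies $\|x-x^k\|\le2^{-k}\|x\|$ for all $k\le K$.

*Proof:* Apply the cited theorem with $r=m/\alpha^2\ge16s$ and $\kappa=1/(8\sqrt K)$. Suppose that the residual $Y\ne0$ has support $D$ with $|D|\le r/8$. Then $r\theta^2/\|Y\|^2$ lies in $[1-\kappa,1+\kappa]$.

Let $F$ be the set of passed frequencies outside $D$. Every $J\subseteq F$ with $|J|\le r/2$ satisfies

$$|J|\theta^2\le\|Z\mathbf 1_J\|^2\le\kappa^2\|Y\|^2,$$

so $|J|\le r/(56K)<\lfloor r/2\rfloor$. Hence $F$ has no subset of size $\lfloor r/2\rfloor$, and we may take $J=F$. By induction, the support has size at most $r/16+r/56<r/8$ throughout the first $K$ iterations. Finally, (6) gives

$$\|R\|\le\theta\sqrt{|D|}+\|Z\mathbf 1_{D\cup F}\|\le\Big(\sqrt{\tfrac{1+\kappa}{8}}+\kappa\Big)\|Y\|\le\tfrac12\|Y\|.$$

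∎

## V. Negative Results

The following two facts are the reasons for the first two conventions in Section I.

### A. An Unbounded Search Band

*Proposition 3:* Let $x\ne0$ be integrable, and run (5) with $\Omega=\mathbb R$, using either fresh or reused samples. For all $\alpha,\lambda>0$, almost surely either every iterate is zero or the first nonzero iterate has infinite energy.

*Proof:* As long as the iterate is zero, the residual is $x$. The sum $\sum_i|x(t_i)|$ has mean $\lambda\int|x|$, so it is almost surely finite. Thus $G$ is a uniformly convergent sum of exponentials, and hence uniformly almost periodic [16]. In particular, for each $c>0$ there are arbitrarily large $\tau$ with $\sup_f|G(f+\tau)-G(f)|<c$.

If any frequency passes, then $|G|>\theta+2c$ on some interval, for some $c>0$. It follows that $|G|>\theta+c$ on infinitely many disjoint translates of that interval. The update therefore has infinite energy. ∎

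### B. Exact Recovery at a Constant Oversampling Ratio

This is a version of the Dirac comb example in [3].

*Proposition 4:* Fix $\rho>0$ and an integer $d\ge1$. Take $\lceil\rho s\rceil$ independent uniform samples from a frame of length $ds$. For any recovery method, the worst-case probability of exact recovery, over signals with at most $s$ nonzero DFT coefficients, tends to zero as $s\to\infty$.

*Proof:* A signal of period $s$ has at most $s$ nonzero DFT coefficients. Draw its $s$ values as independent Gaussian variables. Given that the samples miss a residue class modulo $s$, exact recovery has probability zero. By the coupon collector theorem, the probability that $\lceil\rho s\rceil$ samples meet all $s$ classes tends to zero. The worst-case success probability is at most the average one. ∎

## VI. Conclusion

The rate condition $\lambda>(1+\alpha^2)2B$ and the decay factor of adaptive thresholding follow from a risk bound at a single frequency. For independent Poisson batches and a finite search band, the proof needs neither a Gaussian approximation nor ergodicity. False components need not be excluded, because it is enough that their total measure stays small. Whether the same decay holds on the real line with one reused set of samples is not settled here.

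## Appendix

*Proof of (2):* For bounded $g$ of bounded support, Campbell's theorem [13, Sec. 3.2] states that $\mathbb EI(g)=0$, that $\mathbb E|I(g)|^2=\lambda\|g\|^2$, and, for real $g$, that

$$\mathbb Ee^{I(g)}=\exp\Big(\lambda\int(e^g-1-g)\,dt\Big).$$

Since $e^v-1-v\le v^2$ for $|v|\le1$, inequality (2) holds for such $g$. The variance identity extends $I$ linearly to $L^2$ by mean-square limits. Fatou's lemma, applied along an almost surely convergent subsequence of truncations, preserves (2). ∎

*Convergence of (3):* The sum defining $\theta^2$ has finite mean. Truncate the sum defining $G$ to $|t_i|\le L$. As $L\to\infty$, its mean tends to $Y$ in $L^2$ by Plancherel's theorem. Its centered part tends to $Z(f)$ in mean square, uniformly in $f$. Since $|\Omega|<\infty$, the truncated sums converge to $Y+Z$ in mean square as elements of $L^2(\Omega)$. The same argument applies conditionally when $y$ is independent of the batch. Thus every iterate in Theorem 1 is almost surely a finite-energy signal determined by the samples.
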